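# Tight Approximation and Hardness Bounds for Multicut Packing on Trees, with Applications to Taxonomy Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multicut packing problem* on an $n$-node tree, we are given $k$ sets of node pairs. We must choose a multicut for each set while keeping the largest number of multicuts that share an edge small. A special case is the *taxonomy labeling problem*, where a partial labeling of the tree by $k$ attributes must be completed so that few attributes change along any edge. Rabani, Schulman and Swamy (SODA 2008) gave an $O(\log^2 k)$-approximation for both problems and showed that the natural linear program has integrality gap $\Omega(\log k)$.

We give a deterministic polynomial-time $O(\min\{\log k,\log\log n\})$-approximation for both problems. For multicut packing on trees, each of the two bounds is optimal up to a constant factor unless P = NP. It is NP-hard to achieve a ratio of $\gamma\log k$ for every sufficiently large fixed $k$, and a ratio of $\gamma\log\log n$ when $k$ is part of the input, where $\gamma>0$ is an absolute constant. For taxonomy labeling, with $k$ part of the input, we prove NP-hardness of approximation within $\Omega(\sqrt{\log\log n})$, even for 0-1 attributes.

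## 1 Introduction

**Problem definition and motivation.** Suppose that the nodes of a hierarchy, such as a document directory or an evolutionary tree, are described by $k$ discrete attributes, and that only some of the attribute values are known. We would like to fill in the other values so that every node resembles its neighbors. In the *taxonomy labeling problem* of Rabani, Schulman and Swamy [13], the cost of a completion is the largest number of attributes on which two adjacent nodes differ.

For each attribute, the edges along which it changes must separate every two nodes whose known values disagree. Allowing arbitrary sets of pairs here gives the *multicut packing problem* on trees. The main theorem of [13] is an $O(\log^2 k)$-approximation for this problem, and hence for taxonomy labeling. The same paper shows that its LP relaxation has integrality gap $\Omega(\log k)$. This leaves open both the true gap and the possibility of doing better by other methods.

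**Our results.** Section 4 gives a deterministic algorithm for both problems with approximation ratio $4\ln h+9$, where
$$h=\min\{k,\ \mathsf{diam}(T),\ 1+\lceil 2\log n\rceil\}$$
and $T$ is the input tree. The ratio is thus $O(\log k)$, which determines the integrality gap up to a constant factor. It is also $O(\log\log n)$, however large $k$ is. When $k$ and the diameter are both $n^{\Omega(1)}$, the main theorem of [13] gives only $O(\log^2 n)$. The algorithm moves down the tree, records the fractional cut weight that each set of pairs has accumulated, and cuts at each edge for the sets with the most weight. A preprocessing step ensures that only $O(\log n)$ sets are waiting at any node.

Section 5 shows that for multicut packing no polynomial-time algorithm does asymptotically better, unless P = NP. For every sufficiently large fixed $k$, it is NP-hard to distinguish optimum at most 1 from optimum $\Omega(\log k)$. When $k$ is part of the input, it is NP-hard to distinguish optimum at most 1 from optimum $\Omega(\log\log n)$. The main tool is a tree that we call a *sieve*. Every solution of small cost fails at some leaf of a sieve. Yet the sieve has a large family of solutions of cost 1, and at each leaf only a few of these fail. This lets us turn any cheap solution into a short list of members of the family.

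Section 6 composes sieves to show that taxonomy labeling with 0-1 attributes is NP-hard to approximate within $\Omega(\sqrt{\log\log n})$, when $k$ is part of the input. So it has no constant-factor approximation unless P = NP. For this special case our bounds do not match: we leave open where its approximability lies between $\sqrt{\log\log n}$ and $\log\log n$.

**Related work.** We know of no earlier improvement on the $O(\log^2 k)$ ratio, and of no earlier superconstant hardness result for either problem. In terms of $n$, the randomized rounding in [13, Section 7] gives $O(\log n/\log\log n)$ on trees when combined with the multicut algorithm of Garg, Vazirani and Yannakakis [10].

Constant ratios are known in several special cases. Barman and Chawla [4] obtain cost $8\,\mathrm{OPT}+4$ for packing multiway cuts, even in general graphs. In labeling terms, this is the case in which each value of an attribute is prescribed at no more than one node. The case in which every node is either fully labeled or unlabeled goes back to Ravi and Kececioglu [15] and has a 16-approximation [13]. On a star it is the closest string problem, which is NP-hard [9] and has a PTAS [11]. The min-max problem on trees recently studied by Atalig et al. [3] is different, since it concerns a single multicut.

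Our rounding takes its ideas from *cup games*, in which one player pours water into cups and another empties them. Dietz and Sleator [7] showed that emptying the fullest cup keeps all water levels logarithmic; see also Adler et al. [1]. Dietz and Raman [6] obtained a doubly logarithmic bound by randomization. Bender, Farach-Colton and Kuszmaul [5] obtained such a bound by using random offsets to limit the number of active cups. We apply their device to all root-leaf paths of the tree at once, and remove the randomness by conditional expectations [14].

The hardness proofs start from the Label Cover theorem of Moshkovitz and Raz [12]. The nested sets in a sieve resemble those in the gap instance of [13] and in lower bounds for cup games. What we add is the family of cost-1 solutions and its use for decoding. That family is built by polynomial evaluation in the style of [2], and analyzed by the usual argument for the Johnson bound. The consistency test in Section 6 is modeled on Feige's multi-prover system [8].

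## 2 Problem definition and preliminaries

**The Taxonomy Labeling Problem.** The input is a tree $T=(V,E)$ with $n$ nodes, finite sets $\Sigma_1,\dots,\Sigma_k$, and values $\varphi_i(v)\in\Sigma_i\cup\{*\}$ for all $i$ and $v$. A solution chooses $\varphi'_i(v)\in\Sigma_i$, with $\varphi'_i(v)=\varphi_i(v)$ whenever $\varphi_i(v)\ne *$. Its cost is $\max_{(u,v)\in E}|\{i:\varphi'_i(u)\neq\varphi'_i(v)\}|$.

**The Multicut Packing Problem.** The input is a tree $T=(V,E)$ with $n$ nodes and sets $M_1,\dots,M_k$ of pairs of distinct nodes. A solution consists of sets $F_1,\dots,F_k\subseteq E$ such that $F_i$ meets the path between $s$ and $t$ for every $(s,t)\in M_i$. Its cost is $\max_{e}|\{i:e\in F_i\}|$.

In both problems OPT denotes the minimum cost. A labeling instance defines a packing instance in which $M_i$ contains the pairs of nodes with different prescribed values of attribute $i$.

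LEMMA 2.1 ([13, Lemma 2.1]). *A solution to either of these two instances can be converted in polynomial time into a solution to the other without increasing the cost.*

We write $[m]=\{1,\dots,m\}$ and $H_m=\sum_{j\le m}1/j$, and $\log$ is to base 2. The path between $u$ and $v$ is $P_{uv}$, and $|P|$ is the number of edges of a path $P$. A path in a rooted tree is *vertical* if one of its ends is an ancestor of the other.

**The cup game.** We need the following form of the greedy bound of [7, 1]. As in [5], it depends only on the number of cups in use at one time. We include a proof for completeness.

LEMMA 2.2. *Let $p,h\geq1$ be integers. Start with a collection of empty cups. In each round, at most $z$ units of water are poured into the cups, and then the $p$ fullest cups are emptied. Suppose that at most $hp$ cups are nonempty after each pouring. Then at the end of each round, every cup holds at most $\frac zp(1+H_h)$.*

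*Proof.* Add empty cups so that there are at least $hp$. Let $\alpha_j$ be the average content of the $jp$ fullest cups at the start of a round, and $\alpha'_j$ the same average at its end. We show by induction on the rounds that
$$\alpha_j\le \frac zp\,(1+H_h-H_j)\qquad(1\le j\le h).$$

Each emptying removes at least a $1/h$ fraction of the water. Since $(1-1/h)(hz+z)\le hz$, the total at the end of a round never exceeds $hz$. This gives the case $j=h$.

Now let $j<h$. After the pouring, the $(j+1)p$ fullest cups have average at most $\alpha_{j+1}+\frac{z}{(j+1)p}$. Discarding the $p$ fullest of them does not raise the average, and leaves the $jp$ cups that define $\alpha'_j$. Hence $\alpha'_j\le\alpha_{j+1}+\frac z{(j+1)p}$, which completes the induction.

Finally, a cup that is not emptied holds at most the average of the $p$ cups that are. That average is at most $\alpha_1+z/p\le\frac zp(1+H_h)$. ∎

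## 3 The LP relaxation

We use the relaxation of [13]. Writing $x^i(P)=\sum_{e\in P}x^i_e$, it is
$$\min\Big\{z:\ \ x^i(P_{st})\ge1\ \ \forall i,\ (s,t)\in M_i;\qquad \sum_{i=1}^k x^i_e\le z\ \ \forall e;\qquad 0\le x^i_e\le 1\ \ \forall i,e\Big\}.\tag{MC-P}$$
The upper bounds $x^i_e\le1$ do not affect the optimum value, which we call $z^*$. We assume that some $M_i$ is nonempty, since otherwise the instance is trivial. Then $z^*>0$ and $\mathrm{OPT}\ge\max\{1,z^*\}$. As in [13], the integrality gap is measured against $\max\{1,z^*\}$.

## 4 An $O(\min\{\log k,\log\log n\})$-approximation algorithm

**The Algorithm.** Compute an optimal solution $x$ of (MC-P), and root $T$ at any node $r$. Set
$$h=\min\{k,\ \mathsf{diam}(T),\ 1+\lceil2\log n\rceil\},\qquad p=\lceil 4z^*(1+H_h)\rceil .$$
Note that $p\ge 1$ and $p\ge8z^*$.

Each index $i\in[k]$ will have an *offset* $\theta_i\in(0,1]$. For an edge $e$ from a node $u$ to its child $v$, let $y^i_e$ be the number of points of $\theta_i+\mathbb Z$ in the interval $\big(4x^i(P_{ru}),\,4x^i(P_{rv})\big]$. We say that $e$ *alerts* $i$ if $y^i_e>0$. For a vertical path $P$, put $y^i(P)=\sum_{e\in P}y_e^i$ and $y(P)=\sum_i y^i(P)$.

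1. **Choosing the offsets.** If $h=k$ or $h=\mathsf{diam}(T)$, set every $\theta_i=1$. Otherwise, use Lemma 4.1 below to find offsets such that
$$y(P)\le p|P|+2\log n\quad\text{for every vertical path }P.\tag{1}$$

2. **LP rounding.** Each node $v$ receives a state, consisting of a set $A_v$ of *active* indices and one cup of water for each index. Cups of inactive indices are empty, and $A_r=\emptyset$. Process the edges from the root downward. For an edge $e$ from $u$ to its child $v$, start from a copy of the state at $u$ and do the following.

   (a) Let $A_e$ consist of $A_u$ and all indices alerted by $e$.

   (b) For each $i\in A_e$, pour $x^i_e$ units into cup $i$.

   (c) Select the $p$ indices of $A_e$ with the fullest cups, or all of $A_e$ if $|A_e|<p$. For each selected $i$, add $e$ to $F_i$, empty cup $i$, and make $i$ inactive. The result is the state at $v$.

LEMMA 4.1. *Offsets satisfying (1) can be found in deterministic polynomial time.*

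*Proof.* First choose the offsets independently and uniformly. Fix a vertical path $P$ and let $\mu_i=4x^i(P)$. The intervals of the edges of $P$ partition an interval of length $\mu_i$. So $y^i(P)$ equals $\lfloor\mu_i\rfloor+1$ with probability $\mu_i-\lfloor\mu_i\rfloor$, and equals $\lfloor\mu_i\rfloor$ otherwise. Therefore
$$\mathbb E\big[2^{y^i(P)}\big]=2^{\lfloor\mu_i\rfloor}\,(1+\mu_i-\lfloor\mu_i\rfloor)\le4^{\mu_i}.$$
Since $\sum_i\mu_i\le4z^*|P|$, independence gives $\mathbb E[2^{y(P)}]\le2^{8z^*|P|}\le2^{p|P|}$. Thus the sum
$$\Phi=\sum_{P\text{ vertical}}2^{\,y(P)-p|P|}$$
has expectation at most $n^2$. Any offsets with $\Phi\le n^2$ satisfy (1).

The numbers $4x^i(P_{rv})\bmod 1$, for $v\in V$, divide $(0,1]$ into at most $n+1$ intervals. On each of these, every $y^i_e$ is a constant function of $\theta_i$. Fix $\theta_1,\dots,\theta_k$ in turn, each time choosing an interval that minimizes the conditional expectation of $\Phi$. This expectation is a sum of at most $n^2$ products of rationals of polynomial length, so it can be computed exactly. It never increases, and so $\Phi\le n^2$ at the end. ∎

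THEOREM 4.1. *On a multicut packing instance on a tree, the algorithm runs in deterministic polynomial time and returns a solution of cost at most $\lceil4z^*(1+H_h)\rceil$, where $h=\min\{k,\mathsf{diam}(T),1+\lceil2\log n\rceil\}$.*

*Proof.* The running time follows from Lemma 4.1.

**Solution cost.** Step 2(c) puts each edge into at most $p$ of the sets $F_i$.

**The number of active indices.** We claim that $|A_e|\le hp$ for every edge $e$, say from $u$ to its child $v$. This is immediate if $h=k$.

Suppose $h=\mathsf{diam}(T)$, so that all offsets are 1. An index alerted on $P_{rv}$ then has $4x^i(P_{rv})\ge1$. Hence $|A_e|\le4z^*|P_{rv}|\le hp$.

In the remaining case (1) holds. Let $w$ be the lowest node on $P_{ru}$ with $A_w=\emptyset$, and let $P=P_{wv}$. Every edge of $P$ other than $e$ leaves a nonempty active set, so it deactivates exactly $p$ indices. There are at most $y(P)$ activations along $P$. Consequently
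$$|A_e|\le y(P)-p(|P|-1)\le p+2\log n\le hp .$$

**Feasibility.** Along any path from the root, step 2 plays the game of Lemma 2.2 with $z=z^*$, and the claim verifies the hypothesis of that lemma. So in the state at any node, every cup holds at most $\frac{z^*}{p}(1+H_h)\le\frac14$.

Let $(s,t)\in M_i$. The path $P_{st}$ is the union of at most two vertical paths, so it contains a vertical path $P$ with $x^i(P)\ge\frac12$. Let $v$ be the lower end of $P$.

Every half-open interval of length at least 1 meets $\theta_i+\mathbb Z$. So every vertical path of $x^i$-weight at least $\frac14$ has an edge that alerts $i$. Let $e$ be the highest such edge of $P$. The part of $P$ above $e$ has weight less than $\frac14$, and so the part from $e$ down to $v$, including $e$, has weight more than $\frac14$.

If $F_i$ missed $P$, then $i$ would stay active throughout this lower part. Its cup would then hold more than $\frac14$ at $v$, which is impossible. Hence $F_i$ separates $s$ from $t$. ∎

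COROLLARY 4.1. *Multicut packing on trees and taxonomy labeling have deterministic polynomial-time approximation algorithms with ratio $4\ln h+9=O(\min\{\log k,\log\log n\})$.*

*Proof.* We have $p\le1+4z^*(2+\ln h)\le(4\ln h+9)\max\{1,z^*\}$. For taxonomy labeling, apply Lemma 2.1. ∎

**The integrality gap.** The instance of [13, Section 6] has gap $\Omega(\log k)$ and at most $k^k$ nodes, so its gap is also $\Omega(\log\log n)$. With Theorem 4.1, the worst-case gap of (MC-P) on trees is therefore $\Theta(\log k)$ as a function of $k$, and $\Theta(\log\log n)$ as a function of $n$.

## 5 Matching hardness for multicut packing

A *Label Cover* instance has disjoint sets of variables $U$ and $W$, a set of *answers* $\Gamma$, and a multiset of constraints. Each constraint $c$ joins some $u\in U$ to some $w\in W$ and carries a possibly partial map $\pi_c:\Gamma\to\Gamma$. An assignment $\sigma:U\cup W\to\Gamma$ satisfies $c$ if $\pi_c(\sigma(u))=\sigma(w)$. The *value* of the instance is the largest fraction of constraints that one assignment satisfies. We use the following theorem.

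THEOREM 5.1 (Moshkovitz and Raz [12]). *There is an integer $C\ge 1$ such that the following holds whenever $\varepsilon=\varepsilon(N)\le\frac12$ and $\varepsilon^{-C}\le\log N$. A 3SAT formula of size $N$ can be transformed in time $\mathrm{poly}(N)$ into a Label Cover instance with $\log|\Gamma|\le\varepsilon^{-C}$. The instance has value 1 if the formula is satisfiable, and value at most $\varepsilon$ otherwise.*

In this section and the next, $L\ge8$ is a power of two, so that $L\le2^{3L/8}$. We set
$$\varepsilon=2^{-7L},\qquad D=\varepsilon^{-C},\qquad q=L\,2^{L+1}D,\qquad K=q^3,\qquad \ell=L^2\,2^{L+1}.$$
Then $q$ and $K$ are powers of two, and $K\le2^{C_1L}$ for an absolute constant $C_1$. We take the instance given by Theorem 5.1 and regard $\Gamma$ as a subset of $\{0,1\}^D$.

**The sieve.** We first give each answer a partition of a ground set into $L$ classes. A large subset should be overrepresented in the $j$-th class for only a few answers.

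LEMMA 5.1. *Let $X$ be a set whose size $m$ is a positive multiple of $K$. There are maps $\tau_a:X\to[L]$ for $a\in\Gamma$, each computable in time $\mathrm{poly}(m)$, with the following property. For every $j\in[L]$ and every $B\subseteq X$ with $|B|\ge m/2^L$, fewer than $L2^{L+1}$ answers $a$ satisfy*
$$|B\cap\tau_a^{-1}(j)|>2|B|/L.\tag{2}$$

*Proof.* Identify $X$ with $m/K$ copies of $\mathbb F_q^3$. Let $f_a$ be the polynomial of degree less than $D$ with coefficient vector $a$. Fix a map $\psi:\mathbb F_q\to[L]$ whose fibers have equal size. On each copy, define
$$\tau_a(\xi,\eta,\zeta)=\psi\big(\eta f_a(\xi)+\zeta\big).$$

Let $g_a=\mathbf 1[\tau_a=j]-1/L$, and take expectations over a uniform element of $X$. Conditioned on any $\xi$, the function $g_a$ has mean 0 and second moment at most $1/L$. If $f_a(\xi)\ne f_{a'}(\xi)$, then $g_a$ and $g_{a'}$ are conditionally independent. For $a\ne a'$ the two polynomials agree at fewer than $D$ points, so
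$$\mathbb E[g_ag_{a'}]\le \frac{D}{qL}=\frac1{L^22^{L+1}}.$$

Let $J$ be the set of answers satisfying (2), which we may assume is nonempty, and let $\beta=|B|/m$. Each $a\in J$ has $\mathbb E[\mathbf 1_Bg_a]>\beta/L$. By the Cauchy–Schwarz inequality,
$$\Big(\frac{|J|\beta}{L}\Big)^2<\beta\;\mathbb E\Big[\Big(\sum_{a\in J}g_a\Big)^2\Big]\le\beta\Big(\frac{|J|}L+\frac{|J|^2}{L^22^{L+1}}\Big).$$
This rearranges to $\beta<L/|J|+2^{-L-1}$. Since $\beta\ge2^{-L}$, we get $|J|<L2^{L+1}$. ∎

For such a set $X$, the *sieve* $S(X)$ is the following rooted tree. It has a node for each chain $(B_1,\dots,B_j)$ with
$$0\le j\le L,\qquad X\supset B_1\supset\dots\supset B_j,\qquad |B_i|=m/2^i .$$
The empty chain is the root. For $j\geq 1$, the node $(B_1,\dots,B_j)$ is joined to $(B_1,\dots,B_{j-1})$ by a path of $2|B_j|/L$ edges. These numbers are integers because $L2^L$ divides $K$. The sieve has $2^{O(m)}$ nodes.

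For a leaf $s=(B_1,\dots,B_L)$, define
$$B(s)=B_L,\qquad J(s)=\big\{a\in\Gamma:\ |B_j\cap\tau_a^{-1}(j)|>2|B_j|/L\ \text{ for some }j\in[L]\big\}.$$
Lemma 5.1 gives $|J(s)|\le\ell$.

Suppose that some elements are *marked* on each edge of the sieve. An element of $B(s)$ is *open at* $s$ if it is marked on no edge between the root and $s$.

LEMMA 5.2. *(a) For each $a\in\Gamma$, one can mark at most one element on each edge so that no element is open at any leaf $s$ with $a\notin J(s)$.*

*(b) Suppose that at most $L/4$ elements are marked on each edge. For every $B_1\subset X$ of size $m/2$, there is a leaf $s$ with $B(s)\subseteq B_1$ at which at least $m/2^{L+1}$ elements are open.*

*Proof.* (a) Consider the path that enters $(B_1,\dots,B_j)$. If $|B_j\cap\tau_a^{-1}(j)|\le2|B_j|/L$, mark the elements of $B_j\cap\tau_a^{-1}(j)$ on distinct edges of this path. Otherwise mark nothing there. If $a\notin J(s)$, the first case applies to all $L$ paths leading to $s$. Each $i\in B(s)$ is then marked on the path numbered $\tau_a(i)$.

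(b) Given $B_1,\dots,B_j$, the path entering this chain carries at most $\frac L4\cdot\frac{2|B_j|}L=|B_j|/2$ marks. For $j<L$, choose $B_{j+1}$ among the elements of $B_j$ not marked on that path. At the resulting leaf, no element of $B_L$ is marked on the first $L-1$ paths, and at most half of them are marked on the last. ∎

**The reduction.** Let $k=K$. For each variable $v\in U\cup W$, take a copy $T_v$ of $S([K])$, and identify the roots of all the copies. For each constraint $c$ joining $u$ to $w$, consider all leaves $s$ of $T_u$ and $t$ of $T_w$ such that
$$\pi_c(J(s))\cap J(t)=\emptyset.\tag{3}$$
For each such pair, put $(s,t)$ into $M_i$ for every $i\in B(s)\cap B(t)$. Since $|\Gamma|\le2^K$, the construction takes time $\mathrm{poly}(N,2^K)$.

THEOREM 5.2. *There are constants $\gamma>0$ and $k_0$ such that the following hold for multicut packing on trees.*

*(a) For every fixed $k\ge k_0$, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}>\gamma\log k$.*

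*(b) When $k$ is part of the input, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}>\gamma\log\log n$, for large $n$.*

*Proof.* We show that $\mathrm{OPT}\le 1$ if the formula is satisfiable, and $\mathrm{OPT}>L/4$ otherwise.

**Completeness.** Let $\sigma$ satisfy every constraint. In $T_v$, use the marking of Lemma 5.2(a) for the answer $\sigma(v)$. Let $F_i$ be the set of edges on which $i$ is marked. Each edge lies in at most one $F_i$.

Suppose that $(s,t)$ was put into $M_i$ for a constraint $c$ joining $u$ to $w$. By (3), either $\sigma(u)\notin J(s)$ or $\sigma(w)\notin J(t)$. So $F_i$ meets the path from the root to $s$ or the path from the root to $t$. Both are parts of $P_{st}$.

**Soundness.** Take a solution of cost at most $L/4$, and mark $i$ on the edges of $F_i$. For each variable $v$, we select leaves of $T_v$ one at a time. Let $O_v$ be the set of indices that are open at some leaf selected so far. While $|O_v|\le K/2$, apply Lemma 5.2(b) with a set $B_1$ disjoint from $O_v$, and select the resulting leaf.

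Each step adds at least $K/2^{L+1}$ indices to $O_v$. So after at most $2^{L+1}$ steps we have $|O_v|>K/2$. Let $\Lambda_v$ be the union of the sets $J(s)$ over the selected leaves. Then $|\Lambda_v|\le2^{L+1}\ell=4L^24^L$.

Let $c$ join $u$ to $w$. The sets $O_u$ and $O_w$ intersect, so some index $i$ is open both at a selected leaf $s$ of $T_u$ and at a selected leaf $t$ of $T_w$. Then $F_i$ misses $P_{st}$, and hence $(s,t)\notin M_i$. As $i\in B(s)\cap B(t)$, condition (3) must fail. Thus $\pi_c(\Lambda_u)\cap\Lambda_w\neq\emptyset$ for every constraint.

Now give each variable an independent uniform answer from its list, or any answer if the list is empty. Each constraint is satisfied with probability at least $(4L^24^L)^{-2}\ge2^{-6L}>\varepsilon$. So the formula is satisfiable.

**Parameters.** For (a), let $L$ be the largest power of two with $2^{C_1L}\le k$, and add $k-K$ empty sets $M_i$. Then $L=\Omega(\log k)$, and $L\ge8$ if $k_0$ is large enough. Since $K$ is constant, the reduction is polynomial, and $D\le\log N$ for all large $N$.

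For (b), let $L$ be the largest power of two with $2^{C_1L}\le\log N$. Then $D\le K\le\log N$, so Theorem 5.1 applies and the reduction is polynomial. In particular $n\le N^{O(1)}$, and $L=\Omega(\log\log N)=\Omega(\log\log n)$. ∎

## 6 Hardness of taxonomy labeling

The sets of pairs in Section 5 need not arise from a partial labeling. Indeed, for fixed $k$ taxonomy labeling can be solved in polynomial time by dynamic programming over the labels [13], so Theorem 5.2(a) cannot carry over unless P = NP. We instead use many attributes and encode a Label Cover assignment in the label of the root.

**The reduction.** Keep the parameters of Section 5, and put
$$m_t=K\,2^{(L+2)(L-t)}\quad(1\le t\le L+1),\qquad b=8m_1 .$$
All $m_t$ are integers, and $m_1,\dots,m_L$ are multiples of $K$.

Call $Z\subseteq\Gamma$ *small* if $|Z|\le L\ell$. For each $u\in U$, each $j\in[L]$ and each small $Z$, create a *block* $X(u,j,Z)$ of $b$ new 0-1 attributes. At the root $r$, these attributes are meant to equal 1 exactly when the answer of $u$ lies in $Z$. We attach two kinds of gadgets to $r$. Every attribute value that is not prescribed below is $*$.

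*List gadgets.* There is one for each pair $(u,j)$, built in $L$ stages. Stage 1 starts at $r$ with the set $Z_1=\emptyset$. Suppose that stage $t\le L$ starts at a node $v$ with a set $Z_t$. For every $m_t$-element subset $X_t$ of $X(u,j,Z_t)$, attach a sieve $S(X_t)$ with root $v$. If $t<L$, stage $t+1$ starts at each leaf $s_t$ of each of these sieves, with $Z_{t+1}=Z_t\cup J(s_t)$. All the sets $Z_t$ are small.

Now consider a leaf $s_L$ of the last stage, reached through $s_1,\dots,s_{L-1}$. For every choice of sets $Y_t\subseteq B(s_t)$ with $|Y_t|=m_{L+1}$ for $t\in[L]$, attach to $s_L$ a path of $m_{L+1}$ edges. At its far end, prescribe the value 1 for all attributes in $Y_1\cup\dots\cup Y_L$.

*Consistency gadgets.* Let $w\in W$ occur in $\delta\ge1$ constraints. Take a field whose size $\nu$ is a power of two with $\max\{\delta,L\}\le\nu<2\max\{\delta,L\}$, and fix distinct elements $\xi_1,\dots,\xi_L$ of it. Let $\chi$ map the field to the constraints at $w$, with fibers of size at most $2\nu/\delta$. Each pair $(\eta,\zeta)$ of field elements defines a *test* $(c_1,\dots,c_L)$ by $c_j=\chi(\eta\xi_j+\zeta)$. By pairwise independence, for $j\ne j'$ and any constraints $c,c'$ at $w$, a random test satisfies
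$$\Pr[c_j=c\text{ and }c_{j'}=c']\le4/\delta^2.\tag{4}$$

Consider a test, and let $u_j\in U$ be the other variable of $c_j$. For every choice of small sets $Z^1,\dots,Z^L$ whose images $\pi_{c_j}(Z^j)$ are pairwise disjoint, attach to $r$ a path of $b$ edges. At its far end, prescribe the value 0 for all attributes in $\bigcup_jX(u_j,j,Z^j)$.

THEOREM 6.1. *There is a constant $\gamma'>0$ such that, for taxonomy labeling with 0-1 attributes and $k$ part of the input, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}>\gamma'\sqrt{\log\log n}$, for large $n$.*

*Proof.* Again we show that $\mathrm{OPT}\le1$ if the formula is satisfiable, and $\mathrm{OPT}>L/4$ otherwise.

**Completeness.** Let $\sigma$ satisfy every constraint. At $r$, give the attributes of $X(u,j,Z)$ the value 1 if $\sigma(u)\in Z$, and 0 otherwise. Labels are copied from parent to child except as described next.

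In each sieve of a list gadget for $u$, use the marking of Lemma 5.2(a) for $\sigma(u)$. When descending an edge, set its marked attribute, if any, to 1. At a leaf $s_L$, the set $B(s_t)$ can contain an attribute of value 0 only if $\sigma(u)\in J(s_t)\setminus Z_t$. Since $Z_t=\bigcup_{t'<t}J(s_{t'})$, this holds for at most one $t$. So each final path must change at most $m_{L+1}$ attributes, and we change one per edge.

In a consistency gadget, $\sigma(u_j)\in Z^j$ implies $\sigma(w)\in\pi_{c_j}(Z^j)$. The images are disjoint, so this holds for at most one $j$. At most $b$ attributes must change, and again we change one per edge.

**Soundness.** Take a labeling of cost at most $L/4$, and mark on each edge the attributes that change along it. We first claim that for each $(u,j)$ there is a small set $Z_{u,j}$ such that more than half of $X(u,j,Z_{u,j})$ has value 1 at $r$.

Suppose that this fails for $(u,j)$. Then every block $X(u,j,Z)$ has at least $4m_1$ attributes of value 0 at $r$. We walk down the list gadget for $(u,j)$. A root-leaf path in a sieve of stage $t$ has fewer than $2m_t/L$ edges, so fewer than $m_t/2$ attributes change along it.

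When stage $t$ begins, at most $m_1$ attributes have changed since $r$, and the sets $X_1,\dots,X_{t-1}$ chosen so far contain at most $2m_1$ attributes. We can therefore choose $X_t\subseteq X(u,j,Z_t)$ to be disjoint from the earlier sets and to have only attributes of current value 0. By Lemma 5.2(b), we can move to a leaf $s_t$ of $S(X_t)$ at which at least $m_t/2^{L+1}=2m_{t+1}$ attributes of $B(s_t)$ still have value 0.

The stages after $t$ change at most $\sum_{t<t'\le L}m_{t'}/2\le m_{t+1}$ attributes. So at $s_L$, each $B(s_t)$ contains at least $m_{t+1}\ge m_{L+1}$ attributes of value 0. Choose $Y_t$ among these. The sets $Y_t$ are disjoint, so the corresponding final path must change $Lm_{L+1}$ attributes on $m_{L+1}$ edges. This forces cost at least $L$, a contradiction. The claim follows.

Let $\Lambda_u=\bigcup_jZ_{u,j}$, so that $|\Lambda_u|\le L^2\ell$. Consider constraints $c,c'$ at $w$, possibly equal, whose other variables are $u,u'$. Say that they *agree* if $\pi_c(\Lambda_u)\cap\pi_{c'}(\Lambda_{u'})\ne\emptyset$.

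Every test at $w$ has agreeing constraints in two distinct positions. Otherwise the sets $\pi_{c_j}(Z_{u_j,j})$ would be pairwise disjoint. Their consistency gadget would then have to change more than $Lb/2$ attributes on $b$ edges, which costs more than $L/2$. By (4) and a union bound over the $\binom L2$ pairs of positions, at least a $1/(2L^2)$ fraction of the $\delta^2$ ordered pairs of constraints at $w$ agree.

Define a random assignment, making all choices independently. Each $u\in U$ takes a uniform answer from $\Lambda_u$. Each $w\in W$ picks a uniform constraint $c'$ at $w$, with other variable $u'$, and takes a uniform answer from $\pi_{c'}(\Lambda_{u'})$. Whenever one of these sets is empty, the answer is arbitrary. For each $w$, the expected fraction of its constraints that are satisfied is at least
$$\frac1{2L^2\,(L^2\ell)^2}=\frac1{8L^{10}4^L}>2^{-7L}=\varepsilon .$$
So the formula is satisfiable.

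**Parameters.** There are at most $(2^D+1)^{L\ell}=2^{O(K)}$ small sets, and each stage of a list gadget multiplies its size by $2^{O(b)}$. The whole instance, including its attributes, can thus be built in time $\mathrm{poly}(N)\cdot2^{O(Lb)}$. Moreover $Lb\le2^{C_2L^2}$ for an absolute constant $C_2$.

Let $L$ be the largest power of two with $2^{C_2L^2}\le\log N$. Then $D\le Lb\le\log N$, so Theorem 5.1 applies and the reduction is polynomial. Finally, $L=\Omega(\sqrt{\log\log N})=\Omega(\sqrt{\log\log n})$. ∎

## References

[1] M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson. A proportionate fair scheduling rule with good worst-case performance. In *Proceedings of SPAA*, 2003.

[2] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3(3):289–304, 1992.

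[3] S. Atalig, M. Chrobak, P. Kolman, C. Mathieu, and H. R. Tiwary. Algorithms for connected multicuts of weighted trees. arXiv:2610.24886, 2026.

[4] S. Barman and S. Chawla. Packing multiway cuts in capacitated graphs. In *Proceedings of SODA*, 2009. arXiv:0810.0674.

[5] M. A. Bender, M. Farach-Colton, and W. Kuszmaul. Achieving optimal backlog in multi-processor cup games. In *Proceedings of STOC*, 2019. arXiv:1904.02861.

[6] P. Dietz and R. Raman. Persistence, amortization and randomization. In *Proceedings of SODA*, 1991.

[7] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *Proceedings of STOC*, 1987.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[9] M. Frances and A. Litman. On covering problems of codes. *Theory of Computing Systems*, 30:113–119, 1997.

[10] N. Garg, V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1):3–20, 1997.

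[11] M. Li, B. Ma, and L. Wang. On the closest string and substring problems. *Journal of the ACM*, 49(2):157–171, 2002.

[12] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), Article 29, 2010.

[13] Y. Rabani, L. J. Schulman, and C. Swamy. Approximation algorithms for labeling hierarchical taxonomies. In *Proceedings of SODA*, 2008.

[14] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.

[15] R. Ravi and J. Kececioglu. Approximation algorithms for multiple sequence alignment under a fixed evolutionary tree. *Discrete Applied Mathematics*, 88:355–366, 1998.
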